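# A Sharp Trade-Off Between Resolution and Context Queries in Nearly Optimal Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract** An object is hard to detect because other things are built from its parts. The optimal detector weighs every way those parts could occur without the object, and there are exponentially many. Chang, Jin, Zhang, Borenstein and Geman (2011) argued that a well-organized computation can approach the optimum at feasible cost, and proved near optimality for a fixed model as the resolution grows. We determine how far this thesis extends when the number of parts grows too. There are $N$ binary parts, of $n$ pixels each, in white Gaussian noise. Object and background are arbitrary distributions on the parts. A detector knows the object and one calibration constant, the optimal area above the ROC curve, and may ask for exact background probabilities of partial configurations. For $1\ll n\ll N$, the worst-case number of queries per image needed to come within a constant factor of the optimal area is
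$$\exp\big((4\log 2+o(1))(N/n)\log n\big).$$
In this range polynomially many queries lose a factor $2^{N+o(N)}$, as does asking none. For $n\sim\lambda N$ the number needed is $N^{\lfloor 4\log 2/\lambda\rfloor+o(1)}$, away from the jumps. The upper bound extends to parts with several poses and partly overlapping supports. If exponentially secure pseudorandom generators exist, then for $1\ll n\ll N$ an exponent of the same order is necessary for circuit size, even with an explicitly given background.

**Keywords** Context · Parts · Composition · ROC performance · Saliency · Query complexity

## 1 Introduction

A proofreader meets a long, smudged word and must decide whether it is the one the author intended. She does not go through the dictionary. She notices how the smudge departs from the intended word, thinks of one or two strings that lie in that direction, and asks whether they are words. With good print this is enough. With poor print, a letter that looks perfectly right may be wrong, and nothing on the page says which letter it is. How many other words must she consider in order to do as well as a reader who considers them all?

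Any system that recognizes objects by their parts faces the same question. Parts are reusable, so the alternative to "the object is present" is a mixture over all the other things that share some of them. The object itself may have a convenient model, such as a tree. There is no reason for the rest of the world to have one.

**Near Optimality at a Feasible Cost** Chang et al. (2011) proposed that the mixture need not be computed. They test the parts one at a time, from local pixels, under probabilities adjusted for the parts already accepted. In their "foveal limit," where the model is fixed and the number of pixels per part tends to infinity, the area above the resulting ROC curve stays within a bounded factor of optimal. They offer this as evidence that nearly optimal recognition is computationally feasible.

Feasibility, however, concerns growth in the number of parts. For a fixed model the optimal statistic is itself a sum of boundedly many terms, and the bounded factor may depend on the model in any way. To settle the matter we must let the number of parts $N$ and the resolution $n$ grow together, require one bound for all backgrounds, and consider every way of organizing the computation.

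**Resolution Versus Computation** We do this for Gaussian pixel noise. Cost is the number of contextual probabilities consulted per image, and the detector is allowed one calibration constant. In this setting the thesis holds when $n$ is at least proportional to $N$, and it fails by an exponential factor when $1\ll n\ll N$. In both regimes we find the leading exponent of the cost.

The answer comes from a balance between two effects. A detector that does not know which configurations the background favors must guard against all $2^N$, and pays that factor in ROC area. A detector that searches over fewer than $k$ grossly misleading parts needs this guard only when $k$ or more parts mislead it, and each such part discounts the penalty by $e^{-n/4}$. The penalty disappears at $k=(4\log2)N/n$, and the search costs roughly $\binom Nk$. We prove that this accounting can be achieved for every object, however many instantiations it has. We also prove that no adaptive use of context improves on it for the simplest object.

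**Costs of Search and Costs of Ignorance** The cost of visual search has been analyzed for constrained matching in clutter (Grimson 1988), coarse-to-fine testing (Blanchard and Geman 2005), shared parts (Yuille and Mottaghi 2013), and the scheduling of part filters (Zhu et al. 2014). Those analyses do not compete with an observer who knows an arbitrary background. Universal tests do (Hoeffding 1965; Feder and Merhav 2002), but at the level of error exponents, where a factor that is constant in $n$ is invisible. The ROC curves attainable by efficient tests have been studied for the spiked Wigner model (Moitra and Wein 2025; Nagda and Wein 2026).

Several of our ingredients are borrowed. The idea that an object supplies its own background model is due to Jin and Geman (2006). Searching around a local decision according to reliability is classical in decoding (Chase 1972; Fossorier and Lin 1995). Relations between ROC area and the Bhattacharyya coefficient appear in Barrett et al. (1998) and Shapiro (1999). Our queries are the counting queries used by Anari et al. (2024) in the study of sampling, and Gupta et al. (2024) used cryptography to separate easy priors from hard posteriors.

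Section 2 states the trade-off in the simplest world. Section 3 describes the detector, for parts with poses and overlaps, and gives a bound valid at every resolution. Section 4 turns from queries to running time, and Section 5 concludes. The detailed proofs are in the appendices. Logarithms are natural unless marked otherwise.

## 2 A World of Many Parts

The latent vector $Z\in\{0,1\}^N$ records which parts are present. The parts have disjoint supports $S^1,\dots,S^N$ of $n$ pixels each. Given $Z=z$, the pixels are independent, and those in $S^i$ are normal with mean $z_i$ and variance one. Write $f_z$ for the density of the image.

The *object* is the distribution $\mu$ of $Z$ when the object is present. The *background* is the distribution $\nu$ of $Z$ when it is absent. Both are arbitrary, and they may charge the same configurations, so coincidences are allowed. The two image densities are
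$$p=\sum_z\mu(z)f_z,\qquad f=\sum_z\nu(z)f_z .$$
We call the object *rigid* if $\mu$ is the point mass at $(1,\dots,1)$. This is the object of Chang et al. (2011, Sect. 2).

**Optimal Decision Rule** For a possibly randomized statistic $\mathcal S$, the area above the ROC curve is
$$\mathcal A_{\mathcal S}=P\{\mathcal S(X)<\mathcal S(\tilde X)\}+\tfrac12P\{\mathcal S(X)=\mathcal S(\tilde X)\},\tag{1}$$
where $X\sim p$ and $\tilde X\sim f$ are independent. We call (1) the probability that $\mathcal S$ *misranks* the pair. Its minimum $\mathcal A^*$ is attained by $p/f$, whose denominator has $2^N$ terms.

**Asking for Context** A *context query* specifies the states of some of the parts and receives the exact $\nu$-probability that those parts have those states. A *point query* is one that specifies all the parts.

A *detector with budget* $T$ is a randomized algorithm that is given the object, the number $\mathcal A^*$, and an image. It makes at most $T$ context queries, each of which may depend on the image and on earlier answers, and returns a score $\mathcal S$. Its *loss factor* is
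$$\mathcal R=\sup_\nu\ \mathcal A_{\mathcal S}/\mathcal A^* .$$

Observations:

1. Once the prior probability of the object is fixed, the fixed-order and saliency-ordered statistics of Chang et al. for the rigid object are detectors with budgets $O(N)$ and $O(N^2)$.
2. Only queries are charged. A lower bound therefore covers every schedule of bottom-up and top-down steps that learns about the background through such probabilities.
3. Our detector uses $\mathcal A^*$ only to set one constant. An overestimate by a factor $e^{o(N)}$ serves equally well in Theorem 1. The lower bound grants the exact value.

**Theorem 1** *Let $n\to\infty$, and let $N$ and the integer $k\ge1$ vary so that $kn/N\to\beta\in(0,\infty)$. Put $\theta=\log2-\beta/4$ and fix $\varepsilon\in(0,1)$. There is a constant $C=C(\beta,\varepsilon)$ such that, for all large $N$:*

1. *Every object has a detector that makes at most $C^k(N/k)^{k-1}$ point queries and satisfies*
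$$\mathcal R\le\big(1+e^{(\theta+\varepsilon)N/2}\big)^2 .$$
2. *For the rigid object, every detector that makes at most $(N/k)^{(1-\varepsilon)k}$ context queries satisfies*
$$\mathcal R\ge e^{(\theta-\varepsilon)N}.$$
*This holds even if $\nu$ must vanish at $(1,\dots,1)$ and be positive everywhere else.*

*Proof* Part 1 follows from Theorem 2 below, as shown in Appendix A. For part 2 we hide one dangerous configuration in the background, and perturb the probabilities of harmless ones so that most queries receive exactly the answer they would have received without it. The details are in Appendix B. □

Let $T^*(N,n)$ be the least $T\ge1$ such that every object has a detector with budget $T$ and $\mathcal R\le2$. We write $1\ll n\ll N$ for $n\to\infty$ and $n/N\to0$.

**Corollary 1**

1. *If $1\ll n\ll N$, then $\log T^*\sim(4\log2)(N/n)\log n$.*
2. *If $N\to\infty$, $n/N\to\lambda\in(0,\infty)$, and $4\log2/\lambda$ is not an integer, then $T^*=N^{\lfloor4\log2/\lambda\rfloor+o(1)}$. For $\lambda>4\log2$, $T^*$ is bounded.*
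3. *If $1\ll n\ll N$ and the budget is polynomial in $N$, then the least loss factor for the rigid object is $2^{N+o(N)}$. This is also attained with no queries.*

*Proof* For 1, take $k=\lceil\beta N/n\rceil$, so that $k\log(N/k)\sim\beta(N/n)\log n$. Let $\beta$ approach $4\log2$ from each side and let $\varepsilon\to0$. For 2, let $j=\lfloor4\log2/\lambda\rfloor$. Use part 1 of the theorem with $k=j+1$ and, if $j\ge1$, part 2 with $k=j$. For 3, note that $(N/n)\log n\gg\log N$, so part 2 applies with every $\beta>0$. The matching bound is Remark 2 of Sect. 3. □

**Remarks**

1. The threshold is abrupt. The same proof gives statements 1 and 2 if the requirement $\mathcal R\le2$ is tightened to $\mathcal R\le1+1/N$, or relaxed to any bound between $2$ and $e^{o(N)}$.
2. Statement 2 describes a staircase. Boundedly many queries suffice above $n\approx2.77N$. About $N$ are needed from there down to $1.39N$, about $N^2$ from there down to $0.92N$, and so on.
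3. The backgrounds in part 2 satisfy the positivity hypothesis of Chang et al. There is no conflict with their theorem, in which the background is fixed before $n$ grows.

## 3 Generalizations

We now let each part take $q\ge2$ states, which may represent absence, pose, or style. The image is
$$X=M(Z)+\text{standard white Gaussian noise},\qquad Z\in\{0,\dots,q-1\}^N .$$
We require only that each part have some *private* pixels. That is, there are disjoint sets $S^1,\dots,S^N$ such that the restriction of $M(z)$ to $S^i$ is a template $M_i(z_i)$, and
$$\|M_i(b)-M_i(b')\|^2\ge n\qquad\text{for } b\ne b'.$$
On the remaining pixels the parts may overlap, occlude one another, or interact in any way. Put $\Delta=\max_{y,z}\|M(y)-M(z)\|^2$. The world of Sect. 2 has $q=2$ and $\Delta=nN$.

**Reflection** The images that contribute to (1) tend to lie about halfway between an instantiation $M(y)$ of the object and a background scene $M(z)$. Such an image is a poor picture of either one, but $2x-M(y)$ is a good picture of $M(z)$.

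The detector therefore begins by parsing the image as if the object were present. It draws $y$ from
$$\mu(y\mid x)=\mu(y)f_y(x)/p(x),$$
and forms the reflected data $v_i=2x_{S^i}-M_i(y_i)$ for each part.

**Saliency** Let $\hat z_i$ be the state whose template is nearest to $v_i$. The *saliency* $\sigma_i$ is the distance from $v_i$ to the nearest hyperplane bisecting $M_i(\hat z_i)$ and another template. Unlike the saliency of Chang et al., it measures the firmness of the local decision, whichever state is chosen.

Fix integers $a\ge0$ and $k\ge1$ with $a+k\le N$. The list $L=L(x,y)$ contains every configuration that, outside the $a$ least salient parts, differs from $\hat z$ in fewer than $k$ places. The detector makes one point query for each member, so its budget is
$$T=q^a\sum_{j<k}\binom{N-a}{j}(q-1)^j\le q^{a+k}e^k(N/k)^{k-1}.\tag{2}$$
The inequality follows from $\sum_j\binom Nj(k/N)^j\le e^k$.

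**The Object's Own Background** The queries give a partial likelihood ratio,
$$\hat\Lambda=\sum_{z\in L}\nu(z)f_z(x)/p(x).$$
This is not safe to use alone. When the list misses the true scene, $\hat\Lambda$ can be zero for an image that looks nothing like the object. As a guard we use a probability density $g(x,y)$ that depends on the object but not on $\nu$, together with a constant $\kappa\in(0,1]$:
$$U=\min\Big\{\kappa\Big(\frac{g(x,y)}{\mu(y)f_y(x)}\Big)^2,\ \frac1\kappa\Big\},\qquad V=\max\{\hat\Lambda,U\},\qquad\mathcal S=-V.\tag{3}$$
An image is thus rejected either because a specific rival explains it better or because it is too unusual a view of the object.

One choice of $g$ is explicit. Let $\varphi_{yz}$ be the Gaussian density with identity covariance centered at $(M(y)+M(z))/2$, and put
$$g_0(x)=q^{-2N}\sum_{y,z}\varphi_{yz}(x),$$
where the sum is over all pairs of configurations.

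**Theorem 2** *Let $0<\eta\le1/2$, and define*
$$\delta=\binom N{a+1}q^{2(a+1)}e^{-(a+1)\eta^2n/8}+\binom Nkq^{2k}e^{-k(1-\eta)^2n/8}.\tag{4}$$
*For every object there is a density $g$ with the following property. If $\Gamma\ge q^N\delta^2$ and $\kappa=\min\{1,\,5(6+\Delta)\Gamma\mathcal A^*\}$, then the detector (3) satisfies*
$$\sqrt{\mathcal R}\le1+7\sqrt\Gamma\,\big(6+\Delta+|\log\Gamma|\big).\tag{5}$$
*The same bound holds for the explicit choice $g(x,y)=g_0(x)\mu(y\mid x)$ whenever $\Gamma\ge q^{2N}\delta$.*

**Remarks**

1. The bound is not asymptotic, and it does not depend on $\mu$ or $\nu$. With $a=0$ and $k=1$ the list has one member. Hence in the foveal limit ($N$ and $q$ fixed, $n\to\infty$, $\Delta=O(n)$), one query makes the ratio of areas tend to one, uniformly over objects and backgrounds.
2. The proof also applies to the empty list, with $\delta=1$. So (5) holds with $\Gamma=q^N$ for a detector that makes no queries.
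3. Overestimating $\mathcal A^*$ by some factor has the same effect as multiplying $\Gamma$ by that factor.

The proof is in Appendix A.

## 4 Hierarchical Models

So far only queries have been charged. Suppose now that the object is a tree-structured hierarchy with the parts at its leaves, and with polynomially many nodes and states per node. Suppose also that every pixel is private.

One bottom-up pass then computes $p(x)$, and one top-down pass draws the parse $y$. The density $g_0$ factors over the parts, with $q^2$ terms in each factor, and the ratio inside (3) is simply $g_0(x)/p(x)$. The background enters only through the values $\nu(z)$ on the list, so its dependence structure is irrelevant.

**Corollary 2** *In this setting let $q$ be fixed and $N\to\infty$. Suppose that $\Delta$, the number of pixels, and the cost of evaluating $\nu(z)$ are polynomial in $N$. Given $\mathcal A^*$, one can achieve $\mathcal A_{\mathcal S}/\mathcal A^*\to1$ with the following numbers of operations on real numbers:*

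1. *polynomially many, if $n\ge\lambda N$ for a fixed $\lambda>0$;*
2. *at most $\exp(\beta(N/n)\log n)$, for any fixed $\beta>16\log q$, if $1\ll n\ll N$.*

*Proof* Choose $\beta'>16\log q$, with $\beta'<\beta$ in case 2. Choose $\eta$ so that $(1-\eta)^2\beta'>16\log q$. Take $k=\lceil\beta'N/n\rceil$ and $a=\lceil k/\eta^2\rceil$. Then $q^{2N}\delta\le e^{-cN}$ for some $c>0$ and all large $N$. Apply (2), and the second half of Theorem 2 with $\Gamma=e^{-cN}$. □

**Explicit Backgrounds** The lower bound of Theorem 1 treats the background as a black box. One might hope to do much better by inspecting its description. Under cryptographic assumptions this is not possible.

Call a background *explicit* if it can be sampled, and its mass function evaluated, in time polynomial in $N$. A *circuit detector* is a Boolean circuit, possibly randomized, that reads finitely many digits of each pixel and outputs a score. It may depend on $\nu$ in any way.

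An *exponentially secure generator* is a polynomial-time map from $\ell$ bits to $\ell+1$ bits with the following property, for some $c>0$ and all large $\ell$. No circuit of size $2^{c\ell}$ distinguishes its output from uniform bits with advantage $2^{-c\ell}$.

**Theorem 3** *Consider the rigid object of Sect. 2, with $1\ll n\ll N$. In each of the following cases there is an explicit background for which the stated circuit detectors have $\mathcal A_{\mathcal S}\ge e^{0.4N}\mathcal A^*$ for all large $N$.*

1. *One-way functions secure against polynomial-size circuits exist, $n\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and the detectors have polynomial size.*
2. *An exponentially secure generator exists, and the detectors have size at most $\exp(c'(N/n)\log n)$, for a constant $c'>0$ depending on the generator.*

The proof is in Appendix B. In the background used there, a few parts spell out a key that determines all the others. A configuration is easy to check when the key is visible, but an image in which those few parts are misleading gives no usable sign of where it came from.

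## 5 Summary and Conclusion

For binary parts in Gaussian noise, the number of contextual probabilities that a calibrated, nearly optimal detector must consult is governed by the ratio of parts to pixels per part. When $N/n$ is bounded, the program of Chang et al. succeeds for every object and every background. One parses the object, tests the reflected parts locally, checks a polynomial list of rivals, and lets the object's own model reject the rest. When $1\ll n\ll N$, no organization of polynomially many queries improves the worst-case exponent of the loss.

These conclusions have limits. The criterion is the ratio of areas, and in the hard examples both areas are extremely small. The lower bounds concern the worst background, and restricted families may be much easier. The detector needs a rough value of $\mathcal A^*$, which we do not show how to compute. Finally, the constant $4\log2$ is established for queries. For running time we obtain only the order of the exponent, with a conditional lower bound.

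## Appendix A

**Proof of Theorem 2** We regard the parse as part of the observation. For $y$ in the support of $\mu$, put
$$p(x,y)=p(x)\mu(y\mid x)=\mu(y)f_y(x),\qquad f_z(x,y)=f_z(x)\mu(y\mid x).$$
Integrals of these functions include the sum over $y$. The likelihood ratio $\Lambda=f/p$ is unchanged. Define
$$\rho=\int\sqrt{pf},\qquad\rho_z=\int\sqrt{pf_z},\qquad r_z=\sqrt{pf_z}/\rho_z,\qquad\rho_{yz}=e^{-\|M(y)-M(z)\|^2/8}.$$
Then $r_z$ is a probability density on pairs $(x,y)$, and $\sqrt{f_y(x)f_z(x)}=\rho_{yz}\varphi_{yz}(x)$. Minkowski's integral inequality gives
$$\sum_z\nu(z)\rho_z^2\le\rho^2,\qquad\sum_y\mu(y)\rho_{yz}^2\le\rho_z^2.\tag{6}$$
We use two lemmas, which are proved at the end of this appendix.

**Lemma 1** *(i) $2\mathcal A^*\le\rho^2\le5(6+\Delta)\mathcal A^*$.*

*(ii) For any list $L(x,y)$ and any positive probability density $g$, put*
$$\mathcal E=\sum_z\nu(z)\int_{\{z\notin L\}}\frac{pf_z}{g}.$$
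*If $\mathcal E\le\kappa\le1$, then the statistic (3) satisfies*
$$\sqrt{\mathcal A_{\mathcal S}}\le\sqrt{\mathcal A^*}+3\sqrt{\kappa\log(e/\kappa)}.$$

**Lemma 2** *For the list of Sect. 3 and every $z$, we have $\int_{\{z\notin L\}}r_z\le\delta$. Also, for every $y$, $\int_{\{x:\,z\notin L(x,y)\}}\varphi_{yz}\le\delta$.*

We first show that, in both cases of the theorem,
$$\int_{\{z\notin L\}}pf_z/g\le\Gamma\rho_z^2\qquad\text{for every } z.\tag{7}$$
In the first case take $g=H^{-1}\sum_zr_z\mathbf 1\{z\notin L\}$, where $H$ is the normalizing constant. This is positive because the list never contains every configuration. Lemma 2 gives $H\le q^N\delta$. On $\{z\notin L\}$ we have $g\ge r_z/H$, and $pf_z=\rho_z^2r_z^2$. The integral in (7) is therefore at most $\rho_z^2H\delta\le q^N\delta^2\rho_z^2$.

In the second case use $g_0\ge q^{-2N}\varphi_{yz}$. By Lemma 2 and (6), the integral equals
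$$\sum_y\mu(y)\rho_{yz}^2\int_{\{x:\,z\notin L(x,y)\}}\frac{\varphi_{yz}^2}{g_0}\ \le\ q^{2N}\delta\,\rho_z^2 .$$

Now (6), (7) and Lemma 1(i) give $\mathcal E\le\Gamma\rho^2\le5(6+\Delta)\Gamma\mathcal A^*$. If $\kappa<1$, Lemma 1(ii) applies. If $\kappa=1$, its conclusion is trivial. By (6), $\rho^2\ge e^{-\Delta/4}$, so $\kappa\ge\min\{1,\Gamma e^{-\Delta/4}\}$ and $\log(e/\kappa)\le6+\Delta+|\log\Gamma|$. Since $3\sqrt5<7$, (5) follows. □

**Proof of Theorem 1, Part 1** Choose $\eta$ so that $(1-\eta)^2\beta>\beta-\varepsilon$, and take $a=\lceil k/\eta^2\rceil$. Since $a+k=o(N)$, the combinatorial factors in (4) are $e^{o(N)}$, and
$$\delta\le\exp\big(-(1-\eta)^2\beta N/8+o(N)\big).$$
For large $N$ we may therefore take $\Gamma=e^{(\theta+\varepsilon/2)N}$. Since $\Delta=nN=O(N^2)$, (5) gives the loss factor. The budget is given by (2). □

**Proof of Lemma 1** Probabilities and expectations are under $p$, and primes denote independent copies. For $Y\ge0$ put
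$$\mathcal B(Y)=\tfrac12E\min(Y,Y')=\tfrac12\int_0^\infty P(Y>t)^2\,dt .$$
Let $\chi(Y,Y')=\mathbf 1\{Y>Y'\}+\frac12\mathbf 1\{Y=Y'\}$. The area for the statistic $-Y$ is $E[\Lambda'\chi(Y,Y')]$, and symmetry gives $E[Y'\chi(Y,Y')]=\mathcal B(Y)$. In particular $\mathcal A^*=\mathcal B(\Lambda)$, a known formula (cf. Hajek and Kang 2022).

(i) The first inequality follows from $\min(\Lambda,\Lambda')\le\sqrt{\Lambda\Lambda'}$. For the second, write $A=\mathcal A^*$ and split
$$\rho=\int_0^\infty P(\Lambda>t)\frac{dt}{2\sqrt t}$$
at $A$ and $1/A$. Since $P(\Lambda>t)\le\min(1,1/t)$, each outer piece is at most $\sqrt A$. By Cauchy–Schwarz, the middle piece is at most $\sqrt{A\log(1/A)}$. Hence
$$\rho^2\le5A\log(e/A)\le10\sqrt A .$$
Together with $\rho^2\ge e^{-\Delta/4}$, the last bound gives $\log(e/A)\le6+\Delta$. This proves (i).

(ii) Markov's inequality gives $P(U>t)\le\min(1,\sqrt{\kappa/t})$, and $U\le1/\kappa$. So $\mathcal B(U)\le\kappa\log(e/\kappa)$. Since $\hat\Lambda\le\Lambda$, we have $P(V>t)\le P(\Lambda>t)+P(U>t)$. The triangle inequality in $L^2(dt)$ gives
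$$\sqrt{\mathcal B(V)}\le\sqrt{\mathcal A^*}+\sqrt{\kappa\log(e/\kappa)}.\tag{8}$$
Now write
$$\mathcal A_{\mathcal S}=E[\hat\Lambda'\chi(V,V')]+E[(\Lambda'-\hat\Lambda')\chi(V,V')].$$
The first term is at most $\mathcal B(V)$, because $\hat\Lambda\le V$. For the second, note that $tP(V\ge t)^2\le2\mathcal B(V)$ for every $t>0$. Given the primed observation, the mean of $\chi(V,V')$ is thus at most $\sqrt{2\mathcal B(V)/U'}$. Also $U^{-1/2}\le p/(g\sqrt\kappa)+\sqrt\kappa$. The second term is therefore at most
$$\sqrt{2\mathcal B(V)}\,\big(\mathcal E/\sqrt\kappa+\sqrt\kappa\big)\le2\sqrt{2\kappa\mathcal B(V)} .$$
So $\sqrt{\mathcal A_{\mathcal S}}\le\sqrt{\mathcal B(V)}+\sqrt{2\kappa}$, and (8) completes the proof. □

**Proof of Lemma 2** Fix $z$ and put $\xi_i=x_{S^i}-(M_i(y_i)+M_i(z_i))/2$, so that $v_i=M_i(z_i)+2\xi_i$. For $b\ne z_i$, let $e_{i,b}$ be the unit vector pointing from $M_i(z_i)$ to $M_i(b)$. Set
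$$\tau_i=\max_{b\ne z_i}\langle2\xi_i,e_{i,b}\rangle .$$
Each hyperplane bisecting $M_i(z_i)$ and another template is at distance at least $\sqrt n/2$ from $M_i(z_i)$. Consequently
$$\hat z_i=z_i\ \Rightarrow\ \tau_i\ge\sqrt n/2-\sigma_i,\qquad\hat z_i\ne z_i\ \Rightarrow\ \tau_i\ge\sqrt n/2+\sigma_i .$$

Suppose that at most $a$ parts have $\tau_i\ge\eta\sqrt n$. Then every part outside the $a$ least salient has $\sigma_i\ge(1/2-\eta)\sqrt n$. If also $z\notin L$, at least $k$ of those parts have $\hat z_i\ne z_i$, and hence $\tau_i\ge(1-\eta)\sqrt n$.

Thus $z\notin L$ implies the following, either for $(j,t)=(a+1,\eta)$ or for $(j,t)=(k,1-\eta)$. There are a set $F$ of $j$ parts and states $b_i\ne z_i$ such that
$$\langle\xi_i,e_{i,b_i}\rangle\ge t\sqrt n/2\qquad\text{for all } i\in F.\tag{9}$$
Under $\varphi_{yz}$ the $\xi_i$ are independent standard Gaussian vectors, so (9) has probability at most $e^{-jt^2n/8}$. A union bound proves the second claim.

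For the first claim, fix $F$, the states $b_i$, and a value $c$ of $y_F$. Then (9) defines a set $Q$ of images that depends only on the private pixels of $F$. Put $p_c(x)=\sum_{y:\,y_F=c}\mu(y)f_y(x)$, so that $p_c\le p$. The $r_z$-probability of $\{x\in Q,\ y_F=c\}$ is
$$\frac1{\rho_z}\int_Q\sqrt{pf_z}\;\frac{p_c}{p}\,dx\le\frac1{\rho_z}\int_Q\sqrt{p_cf_z}\,dx .$$
Each of $p_c$ and $f_z$ is a Gaussian density in the private pixels of $F$, multiplied by a function of the other pixels. So under the normalized measure $\sqrt{p_cf_z}\,dx$, the $\xi_i$ with $i\in F$ are again independent standard Gaussian vectors. The total mass before normalization is at most $\rho_z$, and the display is at most $e^{-jt^2n/8}$. There are at most $\binom Njq^{2j}$ choices of $(F,b,c)$. Summing gives (4). □

## Appendix B

Here the object is rigid, and we identify a configuration with its set $B$ of *missing* parts. Replace the pixels of part $i$ by the sufficient statistic $x_i=n^{-1/2}\sum_{s\in S^i}(1-x_s)$. What remains of the image is independent noise, which we count among the detector's random choices. Then $f_B$ is the Gaussian density on $\mathbb R^N$ with mean $\sqrt n\,\mathbf 1_B$ and identity covariance, and $p=f_\emptyset$.

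Put $\alpha=e^{-n/8}$. Lemma 1(i) and the subadditivity of the square root give
$$\mathcal A^*\le\Big(\sum_B\sqrt{\nu(B)}\,\alpha^{|B|}\Big)^2.\tag{10}$$
Both lower bounds rest on the next lemma, whose proof comes last.

**Lemma 3** *Let $n\to\infty$, $k\ge1$, $kn=O(N)$, and $1\le m\le N-k$. There are probability densities $\gamma_D$, indexed by the $m$-element sets $D$ of parts, with the following properties.*

*(a) A sample from $\gamma_D$ is obtained from a random vector whose law does not depend on $D$, by placing its first $m$ entries on $D$ and the others off $D$.*

*(b) $p\ge e^{-o(N)}\alpha^m\sum_D\gamma_D$.*

*(c) $f_{D\cup K}\ge e^{-o(N)}\alpha^me^{-kn/2}\gamma_D$ for every $k$-element set $K$ disjoint from $D$.*

*The $o(N)$ terms are uniform in $D$, $K$ and the image.*

Let $\mathcal D$ be a family of $m$-element sets, and let $\bar\gamma$ be the average of $\gamma_D$ over $\mathcal D$. Suppose that $\nu$ is at least $w$ times the law of $D\cup K$, for some random or fixed pair $(D,K)$ as in (c). Inserting (b) and (c) in (1) gives
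$$\mathcal A_{\mathcal S}\ge w\,|\mathcal D|\,\alpha^{2(m+k)}e^{-kn/4-o(N)}\,\pi,\tag{11}$$
where $\pi$ is the probability that $\mathcal S$ misranks independent images $X\sim\bar\gamma$ and $\tilde X\sim\gamma_D$.

**Proof of Theorem 1, Part 2** Put
$$m=\lfloor N/2\rfloor,\qquad h=\lceil9N/n\rceil,\qquad w=4^{-N},\qquad\omega=4^{-N}w\,\alpha^{2(m+k)} .$$
Then $k=o(N)$, $h=O(k)$, and $\alpha^h\le2^{-3N/2}$. We take $N$ large throughout.

*The backgrounds.* Call a set *far* if it has at least $m+k+h$ elements. The reference background $\nu_0$ gives mass zero to $\emptyset$ and mass $\omega$ to every other set that is not far. The far sets share the remainder equally, so each has mass at least $2^{-N-1}$.

Let $|B|=m+k$, and let $W$ be disjoint from $B$ with $|W|=\lfloor(N-|B|)/2\rfloor$. Define a signed measure by
$$\psi(B\cup C)=\sum_{F\subseteq C,\ |F|<h}(-1)^{|C|-|F|}\qquad(C\subseteq W),$$
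with $\psi=0$ on all other sets. By Möbius inversion,
$$\sum_{C\subseteq J'}\psi(B\cup C)=\mathbf 1\{|J'|<h\}\qquad(J'\subseteq W).\tag{12}$$
Thus $\psi(B)=1$, every other nonzero value of $\psi$ is on a far set, and the total mass is zero. Also $|\psi|\le2^{N/4}$. It follows that
$$\nu_{B,W}=\nu_0+w\psi$$
is a probability distribution, positive on every nonempty set, with $\nu_{B,W}(B)\ge w$.

These backgrounds differ only by permutations of the parts, so they share one value of $\mathcal A^*$. By (10), with Cauchy–Schwarz applied to the far sets,
$$\mathcal A^*\le\big(\sqrt w\,\alpha^{m+k}+2^N\sqrt\omega+2^{N/2}\alpha^{m+k+h}\big)^2\le9w\,\alpha^{2(m+k)}.\tag{13}$$

*What one query can see.* A context query asks for the mass of an interval $\{C:I\subseteq C\subseteq J\}$. Call it *informative* if $\nu_{B,W}$ and $\nu_0$ give different answers. An informative query must satisfy
$$B\subseteq J,\qquad I\setminus B\subseteq W,\qquad|(J\setminus I)\cap W|<h.\tag{14}$$
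The first two conditions are needed for the interval to meet the support of $\psi$. When they hold, inclusion–exclusion and (12) show that its $\psi$-mass is
$$\sum_{F\subseteq I\setminus B}(-1)^{|F|}\,\mathbf 1\{|(J\cap W)\setminus F|<h\}.$$
Every term vanishes if the third condition fails.

Fix a query and an $m$-element set $D$. Choose $K$ uniformly among the $k$-element sets disjoint from $D$, put $B=D\cup K$, and then choose $W$ uniformly. We may assume that the budget satisfies $T\ge1$. Let
$$u=12h+36\log(100T)=O(k\log(N/k))=o(N).$$

If $|J\setminus D|\le k+u$, then $K\subseteq J$ has probability at most $(2(k+u)/N)^k$.

If $|J\setminus D|>k+u$, condition on $K$. Then $|J\setminus B|>u$, so one of two cases holds.

- The set $I\setminus B$ has at least $u/2$ elements. It then lies inside $W$ with probability at most $2^{-u/2}$.
- The set $J\setminus(I\cup B)$ has $v\ge u/2\ge6h$ elements. Its intersection with $W$ then has a hypergeometric size with mean at least $v/3$. By Hoeffding's (1963) inequality for sampling without replacement, that size is below $h\le v/6$ with probability at most $e^{-v/18}\le e^{-u/36}$.

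By (14), a fixed query is therefore informative with probability at most
$$\zeta=(2(k+u)/N)^k+e^{-u/36}.$$
Since $T\le(N/k)^{(1-\varepsilon)k}$ and $N/k\to\infty$,
$$2T\zeta\le2\big(O(\log(N/k))\,(N/k)^{-\varepsilon}\big)^k+0.02\le1/6 .$$

*Adaptive detectors.* Let $\mathcal D$ contain all $m$-element sets. Choose $D$ uniformly from it, and then $K$ and $W$ as above. Draw $\tilde X\sim\gamma_D$ and, independently, $X\sim\bar\gamma$.

Run the detector on both images. Give it the common value of $\mathcal A^*$, but answer its queries from $\nu_0$. The two images are independent with the same law $\bar\gamma$, so these reference runs misrank them with probability exactly $1/2$.

Condition on $D$, the two images, and the detector's random choices. The queries of the reference runs, at most $2T$ in all, are now fixed, while $K$ and $W$ are still uniform. With probability at least $5/6$ none of the queries is informative. In that event, by induction on the queries, the runs against $\nu_{B,W}$ coincide with the reference runs.

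The average of $\pi$ over $(D,K,W)$ is thus at least $1/3$, and some triple has $\pi\ge1/3$. For its background, (11), (13) and $|\mathcal D|=2^{N-o(N)}$ give
$$\mathcal A_{\mathcal S}/\mathcal A^*\ge2^Ne^{-kn/4-o(N)}=e^{(\theta-o(1))N}.\qquad\square$$

**Proof of Theorem 3** We use two standard facts. First, one-way functions secure against polynomial-size circuits yield a generator from $\ell$ to $\ell+1$ bits against which such circuits have negligible advantage (Håstad et al. 1999). Second, iterating a generator of this form yields one with any output length $\ell'\le N$. A distinguisher for the iterate gives one for the original, with size larger by at most a polynomial in $N$ and advantage smaller by at most a factor $\ell'$ (Goldreich 2001, Sect. 3.3).

Put $k=\lceil N/n\rceil$, $d=\lfloor\frac12\log_2n\rfloor$, and $\ell=kd$. Then $\ell$ is of order $(N/n)\log n$, so $\log N\ll\ell\ll N$. Set aside $k$ groups of $2^d$ parts each, which is $o(N)$ parts in all. A key $s\in\{0,1\}^\ell$ selects one part from each group, giving a set $K(s)$.

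Let $N'$ be the number of remaining parts, $m=\lfloor N'/2\rfloor$, and
$$\ell'=\Big\lfloor\log_2\binom{N'}m\Big\rfloor=N-o(N).$$
For $t\in\{0,1\}^{\ell'}$, let $D(t)$ be the $m$-element subset of the remaining parts with lexicographic rank $t$. Let $\mathcal D$ be the family of these sets. With $G$ the iterated generator, define $\nu$ as the law of
$$K(s)\cup D(G(s)),\qquad s\text{ uniform}.$$
This background is explicit: to evaluate it, read off the key and recompute the rest. By (10), $\mathcal A^*\le2^\ell\alpha^{2(m+k)}$. If $\pi\ge1/4$, then (11) with $w=1$ gives
$$\mathcal A_{\mathcal S}/\mathcal A^*\ge e^{(\log2-1/4-o(1))N}\ge e^{0.4N}.$$

Suppose instead that $\pi<1/4$. Given a string $t$, draw $X\sim\bar\gamma$ and $\tilde X\sim\gamma_{D(t)}$, and report whether the detector misranks them, breaking ties with a coin. The report is positive with probability $1/2$ when $t$ is uniform, and with probability $\pi$ when $t=G(s)$.

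By Lemma 3(a), all the randomness in this test can be drawn independently of $t$. By averaging, it can be fixed without reducing the advantage. The test then places fixed blocks of pixel digits according to $D(t)$, runs the detector, and compares the score with a constant. This is a circuit whose size is at most a polynomial in $N$ times that of the detector.

We obtain a circuit of comparable size with advantage at least $1/(4N)$ against the original generator. In case 1 this is impossible for large $N$, because $N\le\ell^{1/\varepsilon}$. In case 2 it is impossible for small $c'$ and large $N$, because $N=2^{o(\ell)}$. □

**Proof of Lemma 3** Write $x=\frac{\sqrt n}2\mathbf 1_D+\xi$, and let $\varphi$ be the standard Gaussian density. Let $\gamma_D$ be the law of $x$ when $\xi\sim\varphi$ is conditioned on
$$\max_i|\xi_i|\le n^{1/4},\qquad\Big|\sum_{i\in D}\xi_i\Big|\le n^{-1/2}.\tag{15}$$
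Property (a) is immediate.

Šidák's (1967) inequality states that centered, jointly Gaussian variables $Y_j$ satisfy $P(|Y_j|\le c_j\text{ for all }j)\ge\prod_jP(|Y_j|\le c_j)$. Since $n\to\infty$ and $n=O(N)$, it shows that (15) has probability $e^{-o(N)}$. Hence $\varphi(\xi)\ge e^{-o(N)}\gamma_D(x)$.

On the set (15),
$$p(x)=\varphi(\xi)\,\alpha^m\exp\Big(-\frac{\sqrt n}2\sum_{i\in D}\xi_i\Big)\ge e^{-1/2}\alpha^m\varphi(\xi).$$
For $n>256$ the supports of the $\gamma_D$ are disjoint, and (b) follows. On the same set,
$$f_{D\cup K}(x)=\varphi(\xi)\,\alpha^me^{-kn/2}\exp\Big(\frac{\sqrt n}2\sum_{i\in D}\xi_i+\sqrt n\sum_{i\in K}\xi_i\Big)\ge e^{-1/2-kn^{3/4}}\alpha^me^{-kn/2}\varphi(\xi).$$
Since $kn^{3/4}=o(N)$, this gives (c). □

## References

Anari, N., Gao, R., & Rubinstein, A. (2024). Parallel sampling via counting. In *STOC*.

Barrett, H. H., Abbey, C. K., & Clarkson, E. (1998). Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A*, *15*, 1520–1535.

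Blanchard, G., & Geman, D. (2005). Hierarchical testing designs for pattern recognition. *Annals of Statistics*, *33*, 1155–1202.

Chang, L.-B., Jin, Y., Zhang, W., Borenstein, E., & Geman, S. (2011). Context, computation, and optimal ROC performance in hierarchical models. *International Journal of Computer Vision*, *93*, 117–140.

Chase, D. (1972). A class of algorithms for decoding block codes with channel measurement information. *IEEE Transactions on Information Theory*, *18*, 170–182.

Feder, M., & Merhav, N. (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory*, *48*, 1504–1517.

Fossorier, M. P. C., & Lin, S. (1995). Soft-decision decoding of linear block codes based on ordered statistics. *IEEE Transactions on Information Theory*, *41*, 1379–1396.

Goldreich, O. (2001). *Foundations of cryptography: basic tools*. Cambridge: Cambridge University Press.

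Grimson, W. E. L. (1988). *The combinatorics of object recognition in cluttered environments using constrained search*. Memo, MIT Artificial Intelligence Laboratory.

Gupta, S., Jalal, A., Parulekar, A., Price, E., & Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. In *ICML*.

Hajek, B., & Kang, X. (2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956.

Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, *28*, 1364–1396.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, *36*, 369–401.

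Jin, Y., & Geman, S. (2006). Context and hierarchy in a probabilistic image model. In *CVPR* (vol. 2, pp. 2145–2152).

Moitra, A., & Wein, A. S. (2025). Precise error rates for computationally efficient testing. *Annals of Statistics*, *53*.

Nagda, A., & Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Shapiro, J. H. (1999). Bounds on the area under the ROC curve. *Journal of the Optical Society of America A*, *16*, 53–57.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, *62*, 626–633.

Yuille, A. L., & Mottaghi, R. (2013). Complexity of representation and inference in compositional models with part sharing. arXiv:1301.3560.

Zhu, M., Atanasov, N., Pappas, G. J., & Daniilidis, K. (2014). Active deformable part models. arXiv:1404.0334.
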